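# Symmetry Decides the Convex Rate of Learned Heavy-Ball Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fahy, Golbabaee and Ehrhardt learn a gradient preconditioner $G$ and a momentum operator $H$ for the heavy-ball method, and prove convergence without requiring either to be symmetric. We ask what this freedom costs on smooth convex functions. Under their descent condition, the answer is governed by the operator $K=(I-H)^{-1}G$. If $K$ is symmetric, the iterates are bounded and the error is $O(1/t)$, with constants independent of the dimension. In infinite dimension the converse holds: any asymmetry, even of rank two and arbitrarily small norm, makes the iterates unbounded on some smooth convex function that has a minimizer. For convolutions with asymmetry $\sigma\in(0,1]$ on images with $n$ pixels, the worst-case error is $t^{-1+\Theta(\sigma^2)}$, and this polynomial slowdown lasts for $\exp(\exp(\Theta(n)))$ iterations. We prove upper and lower bounds for both the exponent and the duration.

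## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathcal X}f(x),$$
with $\mathcal X$ a real Hilbert space and $f$ a convex, $L$-smooth function that attains its minimum $f^*$. Gradient descent with step size $1/L$ never moves away from a minimizer $x^*$, and its error after $t$ steps is at most $L\|x^0-x^*\|^2/(2t)$. Neither guarantee involves the dimension, which matters in imaging.

**A learned heavy-ball method.** Fahy, Golbabaee and Ehrhardt [8] use greedy training to choose the linear operators in
$$x^{t+1}=x^t-G_t\nabla f(x^t)+H_t(x^t-x^{t-1}),\qquad x^{-1}=x^0. \tag{1.1}$$
Training ends at an iteration $T$, and the last pair is reused: $(G_t,H_t)=(G,H)$ for $t\ge T$. Regularization brings $(G,H)$ close to $(\tau I,0)$, where $\tau$ is a safe step size. This yields a descent inequality on unseen functions. For convex $f$ they obtain an error bound $C/t$, provided that $H=0$ and the iterates are bounded. Their constant $C$ is proportional to $\sup_t\|x^t-x^*\|^2$, which is not estimated.

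**Does symmetry matter?** A distinctive feature of [8] is that the learned operators, in particular the convolutions, need not be symmetric. Its descent inequality depends only on $\|G-\tau I\|$ and $\|H\|$, so it treats symmetric and skew perturbations alike. We ask which of the admissible pairs $(G,H)$ retain the convex guarantees of gradient descent, and how much the others lose.

### 1.1 Existing works

A fixed symmetric positive definite preconditioner only changes the inner product, so the classical analysis applies to it. For nonsymmetric preconditioners on positive definite quadratics, steepest descent and flexible conjugate gradients retain a linear rate; see Bouwmeester, Dougherty and Knyazev [5]. Banert et al. [1] preserve descent by bounding a learned deviation from the gradient in relative norm, which again does not distinguish skew from symmetric deviations.

For heavy-ball with scalar parameters, Ghadimi, Feyzmahdavian and Johansson [9] prove an $O(1/t)$ rate for averaged iterates. Sun et al. [11] treat the last iterate for coercive functions. Our upper bounds use an operator version of the shifted sequence of [9], together with the standard potential function for gradient descent.

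Böhm and Daniilidis [3] show that gradient descent generates self-contracted sequences. Conversely, Durand-Cartagena and Lemenant [7] realize suitable self-contracted curves as convex gradient flows, and Bolte and Pauwels [4] build planar counterexamples by interpolating prescribed sublevel sets. We borrow from these works the strategy of drawing the trajectory first and the function afterwards. One of our trajectories combines rotation with drift, as do the helices of Daniilidis, Deville and Durand-Cartagena [6]. We know of no earlier work that identifies symmetry as necessary for the convex guarantees of a fixed preconditioner, or that quantifies the loss.

### 1.2 Contributions and Outline

- We isolate the effective preconditioner $K=(I-H)^{-1}G$ and its asymmetry $\sigma$, and show that greedy training can produce $\sigma>0$ at every iteration (Section 3).
- We prove the dimension-free error bound $t^{-1+O(\sigma^2)}$, allowing learned momentum and assuming nothing about the iterates (Theorem 4.1).
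- We show that a loss of order $\sigma^2$ in the exponent does occur, and that its duration is doubly exponential in the dimension (Theorems 4.2 and 4.7). Theorem 4.8 adds an explicit bound for each finite-dimensional $K$.
- In infinite dimension, we show that boundedness of the iterates and a uniform $O(1/t)$ bound are each equivalent to $K=K^*$ (Theorem 4.9).
- We apply these results to the four parametrizations of [8], and give linear constraints on training that remove the loss (Section 5).

## 2. Notation

The inner product and norm of $\mathcal X$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $n=\dim\mathcal X$ may be infinite. All operators are bounded, and *symmetric* means self-adjoint. We write $(x\otimes y)z=\langle y,z\rangle x$. The class $\mathcal C_L$ consists of the convex functions on $\mathcal X$ that have an $L$-Lipschitz gradient and a minimizer. Along (1.1), we put $g^t=\nabla f(x^t)$ and $p^t=x^t-x^{t-1}$.

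We use three standard results.

- **Moreau envelope** [2]. If $\varphi$ is convex and continuous, then $f(x)=\min_y\{\varphi(y)+\frac L2\|x-y\|^2\}$ is convex and $L$-smooth, with the same minimizers and minimum as $\varphi$. If $g\in\partial\varphi(x-g/L)$, then $\nabla f(x)=g$ and $f(x)\ge\varphi(x-g/L)$.
- **Opial's lemma** [2]. Suppose the distance from a sequence to each point of a nonempty set converges, and all its weak sequential cluster points lie in that set. Then it converges weakly to a point of the set.
- **Johnson–Lindenstrauss lemma** [10], in polarized form. Given $M\ge2$ vectors and $\eta\in(0,1)$, there is a linear map $\Pi$ into $\mathbb R^r$, with $r=O(\eta^{-2}\log M)$, such that $|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\eta\|u\|\|v\|$ for all $u,v$ among them.

## 3. The effective preconditioner of learned heavy-ball

### 3.1 Motivation: greedy training breaks symmetry

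Asymmetry arises even when a full operator is trained, without momentum, on a single quadratic.

**Proposition 3.1.** *Let $f(x)=\frac12\langle x,Ax\rangle$, with $A$ symmetric positive semidefinite and $\tau\|A\|<1$. Suppose $g^0$ and $Ag^0$ are linearly independent. Let $H_t=0$ and $\lambda_t>0$, and let $G_t$ minimize the greedy loss*
$$f(x^t-Gg^t)+\tfrac{\lambda_t}2\|G-\tau I\|_{\rm HS}^2 ,$$
*where the norm is the Hilbert–Schmidt norm. Then $G_t-G_t^*$ has rank two for every $t$.*

*Proof.* Optimality gives $G_t=\tau I+\lambda_t^{-1}g^{t+1}\otimes g^t$. With $s=\|g^t\|^2/\lambda_t$, it follows that
$$g^{t+1}=(I+sA)^{-1}(I-\tau A)g^t.$$
This operator is invertible and commutes with $A$, so $g^t$ and $Ag^t$ remain independent. If $g^{t+1}=cg^t$, then $(cs+\tau)Ag^t=(1-c)g^t$. This forces $c=1$ and $s+\tau=0$, which is impossible. Hence $g^t$ and $g^{t+1}$ are independent. ∎

### 3.2 Certified pairs and their asymmetry

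**Definition 3.2.** The pair $(G,H)$ is *certified* if there are $\gamma,C_1,C_2>0$ such that, for all $g,p\in\mathcal X$ and $p'=Hp-Gg$,
$$\langle g,p'\rangle+\left(\tfrac L2+\gamma\right)\|p'\|^2-\gamma\|p\|^2\le-C_1\|g\|^2-C_2\|p\|^2. \tag{3.1}$$

This is the inequality established in [8] to prove convergence on test data. It holds when $\tau L<2$ and $(G,H)$ is close enough to $(\tau I,0)$. With small $\gamma$, it also holds in the setting of the convex theorem there: $H=0$, $\|G-\tau I\|\le\varepsilon<\tau$ and $L<2/(\tau+\varepsilon)$.

From now on, $(G,H)$ is certified and the operators used before iteration $T$ are arbitrary. The *data* are $L,T,\gamma,C_1,C_2$ and a bound on all $\|G_t\|$ and $\|H_t\|$. Positive constants $c,C$ depend only on the data, and in particular not on $n$.

By smoothness and (3.1), the energy $\Psi_t=f(x^t)-f^*+\gamma\|p^t\|^2$ satisfies
$$D_t:=\Psi_t-\Psi_{t+1}\ge C_1\|g^t\|^2+C_2\|p^t\|^2\qquad(t\ge T). \tag{3.2}$$

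**Lemma 3.3 (Effective preconditioner).** *We have $\|H\|^2\le\gamma/(\gamma+L/2)<1$. The operator $K=(I-H)^{-1}G$ satisfies $\langle g,Kg\rangle\ge C_1\|g\|^2$, so it is invertible. With $Q=(I-H)^{-1}H$,*
$$x^{t+1}+Qp^{t+1}=x^t+Qp^t-Kg^t\qquad(t\ge T). \tag{3.3}$$

*Proof.* For the first claim take $g=0$ in (3.1). For the second take $p=-Kg$, which gives $p'=p$. Finally, $(I+Q)p^{t+1}-Qp^t=(I-H)^{-1}(p^{t+1}-Hp^t)=-Kg^t$. ∎

Let $S=(K+K^*)/2$. We use the equivalent inner product $(u,v)=\langle u,Sv\rangle$, with norm $|\cdot|$. For this inner product, $J=S^{-1}(K-K^*)/2$ is skew-adjoint, and
$$B(u,v):=\langle u,Kv\rangle=(u,v)+(u,Jv).$$
Orthogonality, and norms and singular values of $J$, refer to $(\cdot,\cdot)$.

**Definition 3.4.** The *asymmetry* $\sigma$ is the operator norm of $J$. For $\varepsilon>0$, let $d(\varepsilon)$ be the dimension of the spectral subspace of $-J^2$ for $[\varepsilon^2,\infty)$. When $n<\infty$, this is the number of singular values of $J$ that are at least $\varepsilon$.

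Put $\|x\|_K=|K^{-1}x|$, which equals $\|x\|/\sqrt\tau$ for gradient descent. We measure the worst case by
$$\mathcal E(t)=\sup\left\{\frac{t\,(f(x^t)-f^*)}{\|x^0-x^*\|_K^2}\;:\;f\in\mathcal C_L,\ x^*\in\arg\min f,\ x^0\ne x^*\right\}.$$
Gradient descent with $\tau\le1/L$ has $\mathcal E(t)\le1/2$.

## 4. Convergence results

We first bound $\mathcal E$ from above. We then reduce lower bounds to the construction of certain polygons, and construct three of them.

### 4.1 Upper bounds

**Theorem 4.1 (Dimension-free rate).** *Let $\kappa=\|K\|/(2C_1)$. For every $f\in\mathcal C_L$, every minimizer $x^*$ and all $t\ge1$,*
$$\|x^t-x^*\|_K^2+t\,(f(x^t)-f^*)\le C\,t^{\kappa\sigma^2}\|x^0-x^*\|_K^2 .$$
*If $K=K^*$, then also $f(x^t)-f^*=o(1/t)$, and $x^t$ converges weakly to a minimizer.*

*Proof.* Let $t\ge T$ and $y^t=K^{-1}(x^t+Qp^t-x^*)$. By (3.3), $y^{t+1}=y^t-g^t$, so
$$|y^{t+1}|^2=|y^t|^2-2B(g^t,y^t)+2(g^t,Jy^t)+|g^t|^2 .$$
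Convexity gives $B(g^t,y^t)\ge\Psi_t-\gamma\|p^t\|^2+\langle g^t,Qp^t\rangle$. By (3.2), there is a constant $C_3\ge1$ such that
$$|y^{t+1}|^2\le|y^t|^2-2\Psi_t+2\sigma|g^t||y^t|+2C_3D_t. \tag{4.1}$$
Set $V_t=|y^t|^2+2(t+C_3)\Psi_t$. Since $D_t\ge|g^t|^2/(2\kappa)$,
$$V_{t+1}-V_t\le2\sigma|g^t||y^t|-2(t+1)D_t\le\frac{\kappa\sigma^2}{t+1}V_t. \tag{4.2}$$
Consequently
$$V_t\le(t/s)^{\kappa\sigma^2}V_s\qquad(t\ge s\ge T+1). \tag{4.3}$$
We also have $\|x^t-x^*\|^2+\|p^t\|^2\le CV_t$. Since $\|g^t\|\le L\|x^t-x^*\|$, the iterates up to time $T+1$ lie within $C\|x^0-x^*\|$ of $x^*$. Thus $V_{T+1}\le C\|x^0-x^*\|_K^2$, and the bound follows.

If $\sigma=0$, then (4.1) shows that $|y^t|^2+2C_3\Psi_t$ decreases by at least $2\Psi_t$ at each step. The nonincreasing sequence $\Psi_t$ is therefore summable, hence $o(1/t)$. In particular $p^t\to0$, and $\|x^t-x^*\|_K$ converges for every minimizer. Weak cluster points are minimizers by weak lower semicontinuity, so Opial's lemma applies. ∎

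For $L=1/\tau$ and $(G,H)$ near $(\tau I,0)$, one can take $\kappa$ near $1$. In finite dimension, a polynomial loss cannot go on forever.

**Theorem 4.2 (End of the slowdown).** *If $n<\infty$, then for all $\delta\in(0,1]$ and $t\ge1$,*
$$\mathcal E(t)\le\exp\!\big((C/\delta)^{4n}\big)\,t^\delta .$$

*Proof.* Keep the notation above, and put
$$s_k=2^k(T+1),\qquad W_k=V_{s_k},\qquad U_k=s_k(\Psi_{s_k}-\Psi_{s_{k+1}}).$$
By (4.3), we may assume $W_0>0$, and $V_t\le CW_k$ for $s_k\le t\le s_{k+1}$. Summing the first inequality in (4.2) and applying Cauchy–Schwarz with (3.2) gives
$$W_{k+1}-W_k\le C\sqrt{W_kU_k}. \tag{4.4}$$
Define $M_0=W_0$ and $M_{k+1}=\max\{2^\delta M_k,W_{k+1}\}$. Call $k\ge1$ *exceptional* if $W_{k+1}>2^\delta M_k$. In that case (4.4) gives $U_k\ge c\delta^2M_k$. We now count the exceptional indices.

The function $\Psi(x,p)=f(x^*+x)-f^*+\gamma\|p\|^2$ is convex and nonnegative, and it vanishes at the origin. At $z^t=(x^t-x^*,p^t)$ it has value $\Psi_t$ and gradient of norm at most $C\sqrt{D_t}$. For each exceptional $k$, averaging provides $t(k)\in[s_{k-1},s_k)$ with
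$$D_{t(k)}\le\Psi_{s_{k-1}}/s_{k-1}\le2M_k/s_k^2 .$$
The point $\zeta_k=z^{t(k)}/\sqrt{M_k}$ has norm at most $C$.

Let $j\ge k+2$ also be exceptional, and put $\lambda=\sqrt{M_k/M_j}\le1$. Then $\Psi(\lambda z^{t(j)})\le\Psi_{t(j)}\le\Psi_{s_{k+1}}$. By convexity,
$$\frac{U_k}{s_k}\le\Psi(z^{t(k)})-\Psi(\lambda z^{t(j)})\le\|\nabla\Psi(z^{t(k)})\|\sqrt{M_k}\,\|\zeta_k-\zeta_j\|\le\frac{CM_k}{s_k}\|\zeta_k-\zeta_j\|.$$
So the points $\zeta_k$ with exceptional indices of a given parity are $c\delta^2$-separated in a ball of radius $C$ in $\mathbb R^{2n}$. Comparing volumes, there are at most $2(C/\delta^2)^{2n}$ exceptional indices.

The ratio $M_{k+1}/M_k$ is at most $C$ at these indices and at $k=0$, and it equals $2^\delta$ elsewhere. Hence $W_k\le\exp((C/\delta)^{4n})\,2^{\delta k}W_0$, which gives the claim. ∎

### 4.2 Worst-case functions from polygons

By (3.3), the point $K^{-1}(x^t-x^*)$ moves approximately along the negative gradient. We will make it follow a polygon with vertices $b_k$. The conditions below place the minimizer and all later vertices downhill from each edge.

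**Definition 4.3.** Given vectors $b_0,\dots,b_m$, with $2\le m\le\infty$, put $a_k=b_{k-1}-b_k$ and $\alpha_k=|a_k|$. For an integer $\Gamma\ge1$, they form a *$\Gamma$-chain* if all $\alpha_k>0$ and

- (C1) $B(a_k,b_k)\ge\alpha_k^2/\Gamma$;
- (C2) $B(a_k,b_k-b_j)\ge\alpha_k^2/\Gamma$ for $j>k$;
- (C3) $\Gamma^{-1}\le\alpha_{k+1}/\alpha_k\le\Gamma$, and $|B(u,v)|\le\Gamma|u||v|$ on the span of the $b_k$.

Condition (C2) follows from (C1) if $B(a_k,b_j)\le0$ for $j>k$. The next lemma is proved in Appendix A.

**Lemma 4.4 (Realization of chains).** *Let $(b_k)$ be a $\Gamma$-chain and $\Lambda=20\Gamma^3$. There is an integer $N\ge1$, depending only on $\Gamma$ and the data, with the following property. Put*
$$N_k=N\Lambda^k,\qquad t_1=0,\qquad t_{k+1}=t_k+N_k+N_{k+1}.$$
*Then there are $f\in\mathcal C_L$, a minimizer $x^*$ and a point $x^0$ such that, for $1\le k<m$ and $t_k\le t<t_{k+1}$,*
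$$|K^{-1}(x^t-x^*)-b_k|\le\max\{\alpha_k,\alpha_{k+1}\},\qquad f(x^t)-f^*\ge\frac{\alpha_{k+1}^2}{6N_{k+1}}. \tag{4.5}$$
*If $m<\infty$, then $f$ can be chosen coercive.*

**Corollary 4.5.** *Suppose $2\le m<\infty$, $B(a_k,b_k)>0$ for all $k$, and $B(a_k,b_j)\le0$ for $j>k$. Then*
$$\sup_t\mathcal E(t)\ge\frac{|b_m|^2}{24\,(|b_1|+\alpha_1+\alpha_2)^2}.$$

*Proof.* Append $b_{m+1}=b_m/2$. The finitely many left sides of (C1) and (C2) are positive, so this is a $\Gamma$-chain for some $\Gamma$. Apply the first bound in (4.5) at $t=0$, and the second at $t=t_{m+1}-1\ge N_{m+1}$. ∎

### 4.3 Lower bounds

The first chain lives in a complex Hilbert space. Hermitian products $\langle\cdot,\cdot\rangle_{\mathbb C}$ are conjugate-linear in the first argument, and $\mathbb C^\infty$ means $\ell^2$.

**Lemma 4.6.** *If $d(\varepsilon)\ge6r$, where $r\le\infty$, then $\mathbb C^r$ can be identified with a real subspace of $\mathcal X$ on which*
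$$B(u,v)=\operatorname{Re}\langle u,v\rangle_{\mathbb C}+\varepsilon\operatorname{Im}\langle u,v\rangle_{\mathbb C}. \tag{4.6}$$

*Proof.* We choose $r$ pairs of vectors successively. Let $F$ be the span of the pairs already chosen. In the spectral subspace defining $d(\varepsilon)$, take a unit vector $e$ orthogonal to $F+JF+J^2F$. Then $s=|Je|\ge\varepsilon$. Take a unit vector $e''$ orthogonal to $F+JF$, $e$ and $Je$. The dimension assumption permits both choices. Set
$$e'=-\varepsilon s^{-2}Je+\sqrt{1-\varepsilon^2/s^2}\;e''.$$
The vectors $e,e'$ are orthonormal and orthogonal to $F+JF$, and $(e,Je')=\varepsilon$. Identify them with $1$ and $\mathrm i$ in the next complex coordinate. ∎

**Theorem 4.7 (Polynomial slowdown).** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1$ and $c_0\varepsilon^2d(\varepsilon)\ge1$. Then there are $f\in\mathcal C_L$, a minimizer $x^*$ and a point $x^0$, with $R=\|x^0-x^*\|_K>0$, such that*
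$$f(x^t)-f^*\ge c\,\varepsilon^2R^2\,t^{-1+\varepsilon^2/160},\qquad\|x^t-x^*\|_K\ge cR\,t^{\varepsilon^2/320}$$
*for all $1\le t\le\exp\big(\exp(c_0\varepsilon^2d(\varepsilon))\big)$. If $d(\varepsilon)=\infty$, the bounds hold for all $t\ge1$.*

*Proof.* **A model sequence.** Let $h=\varepsilon/2$. Equip $\mathbb C\oplus L^2((0,\infty),e^{-\omega}d\omega)$ with the form (4.6), and put $v_k=(1,e^{\mathrm ikh\omega})$. Integration gives
$$B(v_k,v_j)=1+\chi((j-k)h),\qquad\chi(s)=\frac{1+\varepsilon s}{1+s^2}.$$
The function $\chi$ is positive on $[0,\infty)$. Its derivative has the sign of $\varepsilon-2s-\varepsilon s^2$, so it decreases on $[h,\infty)$. Hence, with $\Delta_k=v_{k-1}-v_k$ and $j>k$,
$$|v_k|^2=2,\qquad B(v_k,v_j)\ge1,\qquad B(\Delta_k,v_j)\le0,\qquad B(\Delta_k,v_k)=\tfrac12|\Delta_k|^2=\frac{h^2}{1+h^2}.$$

**Reducing the dimension.** If $d(\varepsilon)=\infty$, Lemma 4.6 places the whole sequence in $\mathcal X$, and we set $m=\infty$. Otherwise let $m=\lceil\exp(c_0\varepsilon^2d(\varepsilon))\rceil$. Write the $v_k$ and $\Delta_k$ with $k\le m$ in a complex orthonormal basis. Apply the Johnson–Lindenstrauss lemma with $\eta=h/200$ to their real and imaginary parts, and extend the map complex-linearly.

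On these vectors, the map changes $B(u,v)$ by at most $(h/50)|u||v|$. Its target is $\mathbb C^r$ with $r=O(\varepsilon^{-2}\log m)$. For small $c_0$ we have $6r\le d(\varepsilon)$, so Lemma 4.6 again applies. In both cases we obtain vectors in $\mathcal X$ satisfying, for $j>k$,
$$1.98\le|v_k|^2\le2.02,\qquad B(v_k,v_j)\ge0.98,\qquad1.25h\le|\Delta_k|\le1.43h,$$
$$B(\Delta_k,v_k)\ge0.76h^2,\qquad B(\Delta_k,v_j)\le0.04h^2 .$$

**The chain.** Let $\rho=1+h^2/8$ and $b_k=\rho^kv_k$. Then $a_k=\rho^{k-1}(\Delta_k-h^2v_k/8)$, and therefore
$$h\rho^{k-1}\le\alpha_k\le2h\rho^{k-1},\qquad B(a_k,b_k)\ge\tfrac12h^2\rho^{2k-1},\qquad B(a_k,b_j)<0\quad(j>k).$$
In the last inequality, the expansion absorbs the error of the dimension reduction. This is the purpose of the constant first coordinate of $v_k$. We have found an $8$-chain.

Apply Lemma 4.4 with $\Lambda=10240$, and let $\beta=\varepsilon^2/160$. We have $\rho^2\ge\Lambda^\beta$, since $2\log\rho\ge2\varepsilon^2/33$ and $\log\Lambda<9.3$. If $t\ge1$ and $t_k\le t<t_{k+1}$, then $\Lambda^{k-1}\le t\le4N\Lambda^{k+1}$. Now (4.5) gives $0<R\le3$ and
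$$f(x^t)-f^*\ge\frac{h^2\rho^{2k}}{6N\Lambda^{k+1}}\ge c\,\varepsilon^2t^{\beta-1},\qquad\|x^t-x^*\|_K\ge0.4\rho^k\ge c\,t^{\beta/2}.$$
These bounds hold for $t<t_m$, and $t_m>e^m$ when $m$ is finite. ∎

In finite dimension the function above can be taken coercive, so its iterates are bounded. The convex theorem of [8] therefore applies to it whenever the parameters meet that theorem's hypotheses. For fixed $\varepsilon$, the constant there is at least doubly exponential in $d(\varepsilon)$.

The next bound is explicit and has no dimension threshold. Let $\|J\|_1$ be the sum of the singular values of $J$.

**Theorem 4.8 (Explicit constant).** *If $n<\infty$ and $K\ne K^*$, then*
$$\sup_t\mathcal E(t)\ge\tfrac1{24}\exp\!\left(\tfrac\pi2\|J\|_1\right).$$

*Proof.* The normal form of a skew matrix provides orthonormal vectors $e_1,\dots,e_{2r}$ with
$$B(e_i,e_{i+1})=-B(e_{i+1},e_i)=\varepsilon_i\ge0,\qquad 2\sum_i\varepsilon_i=\|J\|_1,$$
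and all other off-diagonal values zero. For small $\zeta>0$, successively add to each $e_l$ a combination of its predecessors so that
$$B(e_{l-1},e_l)=\varepsilon_{l-1}+\zeta,\qquad B(e_i,e_l)=0\quad(i\le l-2).$$
Since $B$ is nondegenerate on every subspace, the new vectors are uniquely determined and tend to the old ones as $\zeta\to0$.

Let $M\ge2$ and $h=\pi/(2M)$. Starting from $v_0=e_1$, list in order the points
$$\cos(jh)\,e_i+\sin(jh)\,e_{i+1},\qquad j=1,\dots,M,$$
of the arcs $i=1,\dots,2r-1$. Call the last point $v_m$. Put
$$q_k=B(v_{k-1},v_k)/|v_k|^2,\qquad w_k=v_{k-1}-q_kv_k .$$
If $v_k$ is on arc $i$, then $q_k\to\cos h+\varepsilon_i\sin h>0$ as $\zeta\to0$.

The functional $B(w_k,\cdot)$ vanishes at $v_k$ and equals $|w_k|^2>0$ at $v_{k-1}$. It is therefore negative at later points of arc $i$, and nonpositive at $e_{i+1}$. Moreover,
$$w_k=\frac{\sin h}{|v_k|^2}\big(B(e_{i+1},v_k)\,e_i-B(e_i,v_k)\,e_{i+1}\big),\qquad B(e_i,v_k)>0,$$
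so $B(w_k,e_{i+2})<0$. Thus, for $j>k$, either $B(w_k,v_j)<0$ or $v_j\in\operatorname{span}\{e_l:l\ge i+3\}$. In the second case $B(w_k,v_j)=B(v_k,v_j)=0$.

It follows that, for $q_k'$ slightly smaller than $q_k$, the points $b_k=q_1'\cdots q_k'v_k$ satisfy the hypotheses of Corollary 4.5. Let $q_k'\to q_k$, then $\zeta\to0$, then $M\to\infty$. In this limit $|b_1|+\alpha_1+\alpha_2\to1$, while
$$|b_m|^2\to\lim_{M\to\infty}\prod_i(\cos h+\varepsilon_i\sin h)^{2M}=\exp\Big(\pi\sum_i\varepsilon_i\Big).\qquad∎$$

Both bounds become large only when $J$ has many nonzero singular values. In contrast, the asymmetry in Proposition 3.1 is confined to one plane. In infinite dimension, a trajectory can use that plane repeatedly.

**Theorem 4.9 (Symmetry is necessary and sufficient).** *If $n=\infty$, the following are equivalent:*

1. *$K=K^*$.*
2. *The iterates (1.1) are bounded for every $f\in\mathcal C_L$ and every $x^0$.*
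3. *$\sup_t\mathcal E(t)<\infty$.*

*Proof.* By Theorem 4.1, statement 1 implies the other two. Suppose $K\ne K^*$. Choose a unit vector $e$ with $|Je|=\tan\vartheta$ for some $\vartheta\in(0,\pi/2)$, and let $e'=-Je/|Je|$. Successively choose unit vectors $e_1,e_2,\dots$, each orthogonal to all previously chosen vectors and their images under $J$.

For an integer $M\ge1$, let $\psi(s)=\min\{1,\max\{s,0\}/M\}$. Define $\varrho>0$ by $2\varrho^2\sin(1/(2M))=\frac14\cos\vartheta$, and set
$$v_k=\varrho\cos(k/M)\,e+\varrho\sin(k/M)\,e'+\sum_{l\ge1}\psi(k-l)\,e_l .$$
For $k>M$, the norm $|v_k-v_{k-1}|$ is a positive constant, and $B(v_k,v_j)=k+O(1)$ uniformly in $j\ge k$. The rotating part contributes $\varrho^2\cos((j-k)/M-\vartheta)/\cos\vartheta$ to $B(v_k,v_j)$. Hence, for $i\ge0$,
$$P(i):=B(v_k-v_{k-1},v_{k+i})=\frac1M\sum_{s=1}^M\psi(s+i)+\frac14\sin\!\Big(\frac{i+1/2}M-\vartheta\Big).$$
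The sequence $P$ is strictly increasing for $0\le i\le M$, and $P(i)\ge3/4$ for $i\ge M$. Fix $M$ so large that
$$P(0)=\frac12+\frac1{2M}+\frac14\sin\!\Big(\frac1{2M}-\vartheta\Big)<\frac12 .$$
We can then choose $\lambda$ with $0<P(0)<\lambda<\min\{1/2,\inf_{i\ge1}P(i)\}$.

Let $m_k=\prod_{l=1}^k(1-\lambda/l)\asymp k^{-\lambda}$ and $b_k=m_kv_k$. Then $a_k=m_{k-1}(\lambda v_k/k-(v_k-v_{k-1}))$. Therefore $\alpha_k/m_{k-1}$ has a positive limit, and, uniformly in $j\ge k$,
$$B(a_k,b_j)=m_{k-1}m_j\big(\lambda-P(j-k)+O(1/k)\big).$$
For large $k$, this is at least a fixed positive multiple of $\alpha_k^2$ when $j=k$, and it is negative when $j>k$. Discarding finitely many terms leaves an infinite chain with $|b_k|\asymp k^{1/2-\lambda}\to\infty$ and $\alpha_k\to0$.

By Lemma 4.4, statement 2 fails. Applying Corollary 4.5 to longer and longer initial segments shows that statement 3 fails. ∎

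## 5. Linear parametrizations

The condition $K=K^*$ is equivalent to
$$G(I-H^*)=(I-H)G^*. \tag{5.1}$$
Symmetry of $G$ and $H$ separately is therefore not enough, since two symmetric operators satisfy (5.1) only if they commute. Nor is it necessary, since momentum can cancel the asymmetry of $G$.

Table 1 covers the parametrizations of [8], with or without momentum. Convolutions have periodic boundary conditions, and $\theta,\phi$ are the kernels of $G,H$.

**Table 1.** Symmetry of the effective preconditioner.

| Label | Operators | $K$ is symmetric |
|---|---|---|
| PS | scalar | always |
| PP | pointwise | always |
| PC | convolution | exactly when $\hat K=\hat\theta/(1-\hat\phi)$ is real |
| PF | full | exactly when (5.1) holds |

A learned kernel can be reused at any resolution. The following corollary describes what happens to its guarantee.

**Corollary 5.1 (Convolutions across resolutions).** *Fix finitely supported kernels for all $G_t$ and $H_t$, and apply them to square images with $n$ pixels. Suppose (3.1) holds with the same constants at every resolution. Write $\mathcal E_n$ for the worst case, and set*
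$$\bar\sigma=\max_{\omega\in[0,2\pi]^2}\frac{|\operatorname{Im}\hat K(\omega)|}{\operatorname{Re}\hat K(\omega)},\qquad\bar\kappa=\frac{\max|\hat K|}{2C_1}.$$
*If $\bar\sigma=0$, then $\mathcal E_n(t)\le C$ for all $n$ and $t$. If $0<\bar\sigma\le1$, there is $c_1>0$, depending on the kernels, such that for all large $n$,*
$$c\,\bar\sigma^2\,t^{\bar\sigma^2/640}\le\mathcal E_n(t)\le C\,t^{\bar\kappa\bar\sigma^2}\qquad\text{for }1\le t\le\exp(\exp(c_1n)).$$
*Moreover, for each $0<\delta<\bar\sigma^2/640$, the last iteration $t_\delta(n)$ at which $\mathcal E_n(t)\ge t^\delta$ satisfies*
$$\log\log t_\delta(n)=\Theta(n).$$

*Proof.* The discrete Fourier transform diagonalizes $K$, $S$ and $J$. The singular values of $J$ are thus the values of $|\operatorname{Im}\hat K|/\operatorname{Re}\hat K$ at the grid frequencies. By Lemma 3.3 and density of these frequencies, $|\hat\phi|<1$ and $\operatorname{Re}\hat K\ge C_1$ everywhere, so this ratio is continuous. Theorem 4.1 gives the upper bounds.

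If $\bar\sigma>0$, the ratio exceeds $\bar\sigma/2$ on a nonempty open set. Hence $d(\bar\sigma/2)$ is at least a fixed fraction of $n$ for large $n$. Theorem 4.7 then gives the lower bounds on $\mathcal E_n$ and $t_\delta(n)$. Theorem 4.2, applied with $\delta/2$, gives $\log t_\delta(n)\le(2/\delta)(2C/\delta)^{4n}$. ∎

**Example 5.2.** Take $H=0$, $L=1/\tau$ and the horizontal kernel $\tau(-0.005,\,1,\,0.005)$. This is within one percent of gradient descent in operator norm. On $96\times96$ images, the size used for deblurring in [8], we have $\|J\|_1=1.92\cot(\pi/96)>58.6$. Theorem 4.8 gives $\sup_t\mathcal E(t)>10^{38}$, against at most $1/2$ for gradient descent. By Theorem 4.1, however, the loss accumulates very slowly when the asymmetry is this small.

**Remark 5.3 (Removing the loss in training).** Condition (5.1) holds if both convolution kernels are even. It also holds if $G$ is symmetric and $H$ is scalar. Each restriction is a linear subspace of parameters containing gradient descent. The training problems of [8] therefore remain convex for convex objectives, and their convergence theory still applies. Theorem 4.1 then adds a dimension-free $O(1/t)$ bound and convergence of the iterates, with learned momentum.

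## 6. Conclusions

For a learned heavy-ball method satisfying the descent condition of [8], the dimension-free convex guarantees of gradient descent survive exactly when $(I-H)^{-1}G$ is symmetric. A convolution with asymmetry $\sigma$ loses an amount of order $\sigma^2$ in the exponent, for a number of iterations that is doubly exponential in the image size. Restricting training to even kernels avoids this loss.

Our upper and lower bounds agree in order, but the constants in the exponents do not match. The lower bounds also use functions built for the purpose. We have not determined whether the loss occurs within a narrower class, such as deblurring with Huber total variation.

## Appendix A. Proofs for Section 4

*Proof of Lemma 4.4.* Here constants, including those in $O(\cdot)$, may depend on $\Gamma$ and the data. They do not depend on $N$, $m$, any index or the dimension. We take $N\ge T$ large enough for the finitely many requirements below. Put
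$$u_k=\frac{a_k}{2N_k},\qquad\mu_k=|u_k|,\qquad E_k=B(u_k,a_k)=\frac{\alpha_k^2}{2N_k},\qquad q=\frac1{20\Gamma}.$$
By (C3),
$$\frac{\mu_k}{\Gamma\Lambda}\le\mu_{k+1}\le\frac{\Gamma\mu_k}{\Lambda},\qquad E_{k+1}\le qE_k,\qquad\mu_k^2=\frac{E_k}{2N_k}. \tag{A.1}$$

**Step 1: a candidate trajectory.** Start at $x^0=K(b_0+b_1)/2$. At time $t_k$, define $z_k=x^{t_k}-\frac12Ka_k$. For $k<m$ and $t_k\le t<t_{k+1}$, let $g^t$ be the $\|\cdot\|$-projection of $L(x^t-z_k)$ onto the segment $[u_k,u_{k+1}]$. Compute $x^{t+1}$ from (1.1), with $g^t$ in place of the gradient. We will construct $f$ with $\nabla f(x^t)=g^t$.

On window $k$ we have $\|g^t\|\le C\mu_k$. We claim that also $\|p^t\|\le C\mu_k$ for $t_k\le t\le t_{k+1}$. For $k=1$, this follows from the recursion and $\|H\|<1$. For later windows,
$$\|p^t\|\le\|H\|^{t-t_k}\|p^{t_k}\|+C\mu_k .$$
Once $\Gamma\Lambda\|H\|^N\le1/2$, the ratios $\pi_k=\|p^{t_k}\|/\mu_k$ satisfy $\pi_{k+1}\le\pi_k/2+C$, which proves the claim.

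Now sum (3.3), noting that the first $T$ steps contribute an error $O(\mu_1)$ in the first window only. We obtain
$$x^t=z_k+Kr_t+O(\mu_k),\qquad r_t=N_ku_k-\sum_{s=t_k}^{t-1}g^s,\qquad t_k\le t\le t_{k+1}. \tag{A.2}$$

**Step 2: each corner takes boundedly many steps.** Let $\Delta=u_k-u_{k+1}$ and $h_t=B(\Delta,r_t)$. By (C3), and by (C2) with $j=k+1$,
$$B(\Delta,u_k)\ge\Big(1-\frac{\Gamma^2}\Lambda\Big)\mu_k^2,\qquad B(\Delta,u_{k+1})\ge\Big(\frac1{\Gamma\Lambda}-\frac{\Gamma^2}{\Lambda^2}\Big)\mu_k^2 .$$
Both coefficients are positive, so $h_t$ falls by at least $c\mu_k^2$ at every step of the window. By (A.2), the projection equals $u_k$ if $h_t\ge C\mu_k^2$, and it equals $u_{k+1}$ if $h_t\le-C\mu_k^2$.

As long as only $u_k$ has been used, $h_t=(t_k+N_k-t)B(\Delta,u_k)$. Hence there is a constant $C'$ such that, within the window, $g^t=u_k$ for $t\le t_k+N_k-C'$ and $g^t=u_{k+1}$ for $t\ge t_k+N_k+C'$. Therefore $r_t=\bar r_t+O(\mu_k)$, where
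$$\bar r_t=\begin{cases}(t_k+N_k-t)\,u_k,&t\le t_k+N_k,\\(t_k+N_k-t)\,u_{k+1},&t\ge t_k+N_k.\end{cases}$$
Taking $t=t_{k+1}$ gives $z_{k+1}=z_k-Ka_{k+1}+O(\mu_k)$.

The $\mu_k$ decrease geometrically, so $z_k-Kb_k$ has a limit $x^*$. For finite $m$, let $x^*$ be its last value. Then
$$z_k=x^*+Kb_k+O(\mu_k),\qquad x^t=x^*+K(b_k+\bar r_t)+O(\mu_k). \tag{A.3}$$
Since $|\bar r_t|\le\frac12\max\{\alpha_k,\alpha_{k+1}\}$, the first bound in (4.5) holds for large $N$.

**Step 3: the function.** Define
$$F_k=\sum_{l>k}\langle u_l,z_{l-1}-z_l\rangle,\qquad\ell_k(x)=F_k+\langle u_k,x-z_k\rangle,\qquad\varphi=\max\{0,\sup_k\ell_k\}.$$
The $l$-th summand is $E_l(1+O(1/N))$. Thus $0\le F_k\le2qE_k$, and $F_k\ge E_{k+1}(1-O(1/N))$ for $k<m$. By (C1) and (A.3),
$$\ell_k(x^*)\le E_k\big(2q-1/\Gamma+O(1/N)\big)<0 .$$
The slopes $u_k$ are bounded, so $\varphi$ is convex and Lipschitz, with minimum $\varphi(x^*)=0$. Let $f$ be its Moreau envelope.

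**Step 4: the gradients agree.** Fix $t_k\le t<t_{k+1}$, and put $y=x^t-g^t/L$ and $b=b_k+\bar r_t$. By the projection property, $g^t$ maximizes $\langle u,y-z_k\rangle$ over $u\in[u_k,u_{k+1}]$. Since $\ell_k(z_k)=\ell_{k+1}(z_k)=F_k$, this means
$$g^t\in\partial\max\{\ell_k,\ell_{k+1}\}(y).$$
We compare all the pieces of $\varphi$ at $y=x^*+Kb+O(\mu_k)$.

*Current pieces.* If $t\le t_k+N_k$, then $B(u_k,\bar r_t)\ge0$. Otherwise $B(u_{k+1},\bar r_t)\ge-E_{k+1}/2$. Thus
$$\max\{\ell_k(y),\ell_{k+1}(y)\}\ge F_k-\tfrac12E_{k+1}-O(\mu_k^2)\ge\tfrac13E_{k+1}.$$

*Earlier pieces.* The point $b$ is a convex combination of $b_{k-1},b_k,b_{k+1}$, with weight at most $1/2$ on $b_{k-1}$. For $i<k$, condition (C2) therefore gives
$$\ell_i(y)=F_i-B(u_i,b_i-b)+O(\mu_i^2)\le E_i\Big(2q-\frac1{2\Gamma}+O(1/N)\Big)<0 .$$

*Later pieces.* Let $j=k+1+s$ with $s\ge1$. Then $|b-b_j|\le\alpha_k+\dots+\alpha_j\le(s+2)\Gamma^s\alpha_{k+1}$ and $\mu_j\le(\Gamma/\Lambda)^s\mu_{k+1}$. Since $(s+2)q^s\le3q$,
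$$\ell_j(y)\le E_{k+1}\big(2q+\Gamma(s+2)q^s+O(1/N)\big)\le E_{k+1}\big(\tfrac14+O(1/N)\big)<\tfrac13E_{k+1}.$$

So $\varphi(y)=\max\{\ell_k(y),\ell_{k+1}(y)\}$ and $g^t\in\partial\varphi(y)$. It follows that $\nabla f(x^t)=g^t$, and the candidate trajectory is the sequence (1.1) for $f$. Moreover $f(x^t)\ge\varphi(y)\ge E_{k+1}/3$, which is the second bound in (4.5).

Finally, if $m<\infty$, replace $\varphi$ by $\max\{\varphi,\|\cdot-x^*\|-R'\}$, with $R'$ larger than the finitely many distances $\|y-x^*\|$ used above. The argument is unchanged, and the envelope is coercive. ∎
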